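\documentclass{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GF}{\mathrm{GF}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\title{A Coupling Proof of the Error Bound for\\ Langevin Quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Langevin quasi-Monte Carlo (LQMC) drives the unadjusted Langevin algorithm with one full period of a shift-register generator. For smooth, strongly convex potentials, \citet{liu} bounded the error of its sample averages by $C_1n^{-1+\delta}+C_2h^{1/2}$, where $n$ is the period and $h$ is the step size. That proof rests on the Langevin diffusion, the Koksma--Hlawka inequality and a discrepancy theorem of Niederreiter. We give a short, self-contained proof that uses none of the three. We keep a few leading bits of each input, redraw the others, and use the resulting Gaussian vectors as velocities in Newton's equation. This produces an exact sample from the target, and one linear recursion shows that it is close to a randomly chosen iterate. The hypothesis of bounded Hardy--Krause variation is not needed, and for all but a vanishing fraction of generators the first term improves to an explicit multiple of $1/n$.
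\end{abstract}

\section{Introduction}

Langevin Monte Carlo (LMC) estimates an expectation $\pi(f)$ under a density $\pi\propto\exp(-U)$ on $\R^d$ by an average $\hat\mu_n=n^{-1}\sum_{k=1}^nf(\theta_k)$ along a noisy gradient descent. The LQMC algorithm of \citet{liu} takes the noise from the whole period $n=2^m-1$ of a linear-feedback shift register (LFSR), whose outputs are spread more evenly than independent draws.

The main result of that paper, its Theorem~4.1, reads as follows. Let $U$ be $L$-smooth and $M$-strongly convex, let $f$ be bounded and $1$-Lipschitz, and let $h\le2/(L+M)$. Put $\rho=1-hM$ and $\ell=\lceil\frac12\log_\rho h\rceil$, and suppose that $\gcd(m,n)=\gcd(d\ell,n)=1$. Write $\bar f_\ell$ for the mean of $f$ after $\ell$ steps from a $\pi$-distributed start, regarded as a function of the $d\ell$ uniform inputs. If $\bar f_\ell$ has finite Hardy--Krause variation, then for every $\delta>0$, as $n\to\infty$,
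\begin{equation}
\label{eq:liu}
|\hat\mu_n-\pi(f)|\le C_1n^{-1+\delta}+C_2h^{1/2},
\qquad
C_2=\frac{3\sqrt2}{2}\frac LMd+\max_{0\le k\le n}\|\theta_k\|+\E_\pi\|\theta\|,
\end{equation}
where $C_1$ depends on $d$, $\ell$ and the variation of $\bar f_\ell$.

The original proof treats $\hat\mu_n$ as a quadrature rule for $\bar f_\ell$, so it must control the inputs at every scale down to $1/n$. Our starting point is that a single coarse scale is enough. The noise enters each step multiplied by $\sqrt{2h}$. Changing every Gaussian input by $1/\ell$ therefore moves the state after $\ell$ steps by at most $d\sqrt{2h}$, and the term $C_2h^{1/2}$ has room for that. So only the first $O(\log\ell)$ bits of each input matter, however large $n$ is. For a typical LFSR these bits are exactly equidistributed, by linear algebra.

This observation has three consequences. First, it gives a proof of \eqref{eq:liu}, with the same $C_2$, from one coupling and one recursion, without stochastic calculus or quadrature theory. Second, it removes the variation hypothesis, which \citet{liu} describes as hard to verify. Third, it gives an explicit bound at every $n$, says which generators attain it, and replaces the maximum in $C_2$ by an average. The last change matters because the maximum tends to infinity with $n$.

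Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:lqmc} recalls the algorithm and its driving sequence. Section~\ref{sec:theory} states the error bound and compares it with \eqref{eq:liu}. The complete proof is in Appendix~\ref{sec:proofs}.

\section{Backgrounds}
\label{sec:background}

\subsection{Langevin Monte Carlo}

Write $T(\theta)=\theta-h\nabla U(\theta)$ for the gradient step, $\tau=\sqrt{2h}$, and $\|\cdot\|$ for the Euclidean norm. LMC iterates
\begin{equation}
\label{eq:lmc}
\theta_k=T(\theta_{k-1})+\tau\xi_k
\end{equation}
with independent $\xi_k\sim\N(0,I_d)$. The update is usually derived from a diffusion, but it also comes from Newton's equation
\begin{equation}
\label{eq:newton}
x''(t)=-\nabla U(x(t)),\qquad x(0)=\theta,\quad x'(0)=\xi .
\end{equation}
Indeed, $T(\theta)+\tau\xi=x(0)+\tau x'(0)+\frac12\tau^2x''(0)$ is the second-order Taylor approximation of $x(\tau)$. We denote the exact value by $H(\theta,\xi)=x(\tau)$.

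\subsection{Quasi-Monte Carlo}

Quasi-Monte Carlo (QMC) integrates over the unit cube by averaging over $n$ well-spread points. Their star discrepancy $D_n^*$ is the supremum, over boxes $[\mathbf0,\mathbf a)$, of the absolute difference between the volume of the box and the fraction of points in it. The Koksma--Hlawka inequality bounds the integration error by $D_n^*$ times the Hardy--Krause variation of the integrand \citep{niederreiter}. A family of finite sequences is called array-CUD (completely uniformly distributed) if, for every $q$, the discrepancy of the $q$-tuples of consecutive terms tends to zero. We use these notions only to compare our statement with earlier ones.

\subsection{Related work}

Consistency of Markov chains with CUD inputs was proved by \citet{owentribble} on finite state spaces and by \citet{cdo} on continuous ones. The idea that a contracting chain can be studied through a finite window of recent inputs is found in \citet{cdo} and \citet{chen}. \citet{liu} combined it with a coupling to the Langevin diffusion, the Koksma--Hlawka inequality, and Theorem~9.8 of \citet{niederreiter}, which bounds the discrepancy of an LFSR on average over primitive polynomials. This is the closest earlier work and the only proof of \eqref{eq:liu} that we know. \citet{tanhe} follow the same route for a gradient-free version of LQMC, again under a variation hypothesis. We keep the window and replace the other three ingredients.

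The devices in our proof all have precedents. The reading of LMC as one step of a Hamiltonian integrator is explained by \citet{neal}, and \citet{de} bound the bias of unadjusted Hamiltonian Monte Carlo by comparison with the exact flow. Summing one-step errors against a contraction is the standard perturbation argument for Markov chains \citep{rs}. \citet{ghmr} study Euler schemes whose Gaussian inputs are made from a few independent bits, and Lemma~\ref{lem:bits} is a crude estimate of that kind, adapted to shifted inputs. The rank criterion for equidistribution is classical \citep{lecuyer}, and counting roots of polynomials is the usual way to average over generators \citep{niederreiter}. What we add is the observation that a fixed number of bits suffices for \eqref{eq:liu}, and the coupling that exploits it.

For independent inputs, \citet{pw} have shown by semigroup methods that the bias of LMC is of order $h$. We do not try to improve the order $h^{1/2}$ in \eqref{eq:liu}.

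\section{QMC for LMC}
\label{sec:lqmc}

\subsection{LQMC algorithm}

Let $v_0,v_1,\ldots$ be an LFSR sequence of period $n=2^m-1$ with $\gcd(d,n)=1$. Given $\theta_0$ and a shift $\Delta\in[0,1)^d$, LQMC runs \eqref{eq:lmc} for $k=1,\ldots,n$ with
\[
\bfu_k=(v_{(k-1)d},\ldots,v_{kd-1})+\Delta \bmod 1,
\qquad \xi_k=\Phi^{-1}(\bfu_k).
\]
Here $\Phi$ is the standard normal distribution function, and $\Phi^{-1}$ acts on each coordinate. In practice $\Delta$ is drawn uniformly. Our bounds hold for every $\Delta$ at which the algorithm is defined, that is, whenever no $\bfu_k$ has a zero coordinate.

\subsection{Construction of the driving sequence}

An LFSR is specified by a primitive polynomial $x^m+\sum_{j<m}a_jx^j$ over $\GF(2)$ and an offset $s\in\{1,\ldots,n\}$ coprime to $n$. From initial bits $b_0,\ldots,b_{m-1}$, not all zero, it computes
\[
b_{i+m}=\sum_{j=0}^{m-1}a_jb_{i+j}\bmod2,
\qquad
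v_i=\sum_{j=0}^{m-1}b_{si+j}2^{-j-1}.
\]
In one period the state $(b_{si},\ldots,b_{si+m-1})$ visits each nonzero vector of $\GF(2)^m$ once. For a window length $q$, put
\[
\bfw_k=(v_{kd},\ldots,v_{kd+q-1})\quad(0\le k<n),\qquad \bfw_n=\mathbf0 .
\]
Since $\gcd(d,n)=1$, the first $n$ of these are all the $q$-tuples of consecutive outputs. As $k$ runs from $0$ to $n$, each coordinate of $\bfw_k$ takes every multiple of $2^{-m}$ in $[0,1)$ once. Hence, after any shift modulo $1$,
\begin{equation}
\label{eq:strata}
\text{each coordinate visits each interval }[i2^{-m},(i+1)2^{-m}),\ 0\le i\le n,\text{ exactly once.}
\end{equation}
We call the intervals with $i=0$ and $i=n$ \emph{extreme}.

\begin{definition}[Equidistribution]
Divide $[0,1)^q$ into $2^{qr}$ half-open cubes of side $2^{-r}$, called cells. The LFSR is $(q,r)$-equidistributed if all cells contain equally many of $\bfw_0,\ldots,\bfw_n$.
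\end{definition}

This is the criterion by which the generators used in \citet{liu} were selected. They are $(q,r)$-equidistributed whenever $qr\le m$; see \citet{cmno} and \citet[Section~2.3]{harase}.

\section{Theoretical guarantee}
\label{sec:theory}

We work under the same condition on the potential as \citet{liu}.

\begin{assumption}
\label{ass}
The potential $U$ is $M$-strongly convex and $\nabla U$ is $L$-Lipschitz, where $0<M\le L$.
\end{assumption}

Let $0<h\le2/(L+M)$ and $\rho=1-hM$. We need two textbook facts. The gradient step is a contraction:
\begin{equation}
\label{eq:contraction}
\|T(\theta)-T(\theta')\|\le\rho\|\theta-\theta'\|.
\end{equation}
Newton's equation \eqref{eq:newton} preserves equilibrium:
\begin{equation}
\label{eq:liouville}
(x(0),x'(0))\sim\pi\otimes\N(0,I_d)\quad\Longrightarrow\quad(x(t),x'(t))\sim\pi\otimes\N(0,I_d)\ \text{ for all }t.
\end{equation}
For smooth $U$, the first holds because $I-h\nabla^2U$ has its eigenvalues in $[1-hL,1-hM]\subseteq[-\rho,\rho]$. The second holds because the flow conserves the energy $U(x)+\frac12\|x'\|^2$ and, being divergence-free, conserves volume. Both extend to general $U$ by mollification, which preserves Assumption~\ref{ass} and approximates $U$ and $\nabla U$ uniformly.

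The proof compares $\ell$ consecutive steps of LQMC, starting at a random time, with $\ell$ applications of $H$, starting from $\pi$. By \eqref{eq:liouville} the second chain has law $\pi$ throughout, and by \eqref{eq:contraction} the initial gap between the chains shrinks by a factor $\rho^\ell$. Their $q$ scalar inputs agree, before shifting, in the first $r$ bits. The parameters are
\[
\ell=\min\{j\ge1:\rho^j\le h^{1/2}\},\qquad q=d\ell,\qquad r=\lceil\log_2(32\ell^2)\rceil .
\]
For $h,\rho\in(0,1)$ this is the $\ell$ of \eqref{eq:liu}. None of the three depends on $n$.

\begin{theorem}[Error bound of LQMC]
\label{thm}
Suppose that Assumption~\ref{ass} holds, that $0<h\le2/(L+M)$, and that $f$ is bounded and $1$-Lipschitz. Run LQMC with any LFSR of period $n=2^m-1$, where $\gcd(d,n)=1$. Set $\chi=0$ if the LFSR is $(q,r)$-equidistributed and $\chi=1$ otherwise, and let
\[
\bar C_2=\frac{3\sqrt2}{2}\frac LMd+\frac1{n+1}\sum_{k=0}^n\|\theta_k\|+\E_\pi\|\theta\|\ \le\ C_2 .
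\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every such $n$,
\[
|\hat\mu_n-\pi(f)|\le\Big(\frac{8d\ell}{n}+2\chi\Big)\|f\|_\infty+\bar C_2h^{1/2}.
\]
\item We have $\chi\le2^{q(r+1)}D_n^*(\bfw_0,\ldots,\bfw_{n-1})$. Moreover, the average of $\chi$ is at most $q2^{qr}m^2/n$, whether it is taken over all offsets for a fixed primitive polynomial, or over all primitive polynomials for a fixed offset $s\in[r,m]$.
\item There is an $n_0$, depending only on $h$, $\|\nabla U(0)\|$ and $\|f\|_\infty$, such that \eqref{eq:liu} holds for every LFSR with $n\ge n_0$, every $\delta>0$ and every $C_1\ge0$.
\end{enumerate}
\end{theorem}

Part (iii) is the theorem of \citet{liu} as stated, with fewer hypotheses. The original argument does not reach every generator, because the discrepancy estimate it quotes is an average and can fail for a given LFSR. With $s=1$, for example, the second bit of $v_i$ is always the first bit of $v_{i+1}$. The statement is nevertheless true for every generator, for a degenerate reason: $C_2\to\infty$ as $n\to\infty$, while $f$ is bounded.

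The substance of the result is therefore in parts (i) and (ii), which make no use of this divergence. They cover every generator to which the original argument applies. That argument needs $D_n^*=O(n^{-1+\delta})$, whereas here it suffices that $D_n^*<2^{-q(r+1)}$. This holds eventually in any array-CUD family, and it gives
\begin{equation}
\label{eq:clean}
|\hat\mu_n-\pi(f)|\le\frac{8d\ell\|f\|_\infty}{n}+\bar C_2h^{1/2}.
\end{equation}
On average over generators, the first term in (i) is $O(n^{-1}\log^2n)$, compared with $O(n^{-1}(\log n)^{q+1}\log\log n)$ in the original proof. This includes the offset $s=m$, which is allowed when $\gcd(m,n)=1$. In both cases the first term is eventually below $n^{-1+\delta}$. Thus $\|f\|_\infty$ need not enter $C_1$, just as the original proof absorbs its term $4\ell\|f\|_\infty/n$.

Unlike $C_2$, the constant in \eqref{eq:clean} does not diverge. Let $R=\max_{0\le k\le n}\|\theta_k\|$ and $h<1$. Applying \eqref{eq:clean} to $f=\min(\|\cdot\|,R)$ gives
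\[
(1-h^{1/2})\,\bar C_2\le\frac{3\sqrt2}{2}\frac LMd+2\E_\pi\|\theta\|+\frac{9qR}{n}.
\]
By \eqref{eq:contraction}, $R\le\|\theta_0\|+(\|T(0)\|+\tau\max_k\|\xi_k\|)/(1-\rho)$. Under a uniform shift each $\xi_k$ is Gaussian, so $R$ has mean $O(\sqrt{\log n})$ and the last term is negligible.

Two limitations should be noted. We bound the total error directly, and do not recover the separate quadrature estimate for $\bar f_\ell$ that is an intermediate step in \citet{liu}. Also, $\chi=0$ requires $n+1\ge(32\ell^2)^q$. The original bound has a similar threshold, since for $n\ge16$ its factor $n^{-1}(\log n)^{q+1}$ is below $1$ only if $n>(q+1)^{q+1}$. Neither bound explains the gains observed at practical sample sizes.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm}(i)}

The error never exceeds $2\|f\|_\infty$, so we may assume $\chi=0$. The generator, the shift and the iterates are fixed, and all randomness below is auxiliary.

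Draw $K$ uniformly from $\{0,\ldots,n\}$, and then draw $\bfw'$ uniformly from the cell containing $\bfw_K$. All cells are equally likely, so $\bfw'$ is uniform on $[0,1)^q$. Let $S$ add $\Delta$ modulo $1$ to each of the $\ell$ blocks of $d$ coordinates. Then
\[
(Z_1,\ldots,Z_\ell):=\Phi^{-1}(S\bfw')
\]
are independent $\N(0,I_d)$ vectors, while $(\xi_{K+1},\ldots,\xi_{K+\ell})=\Phi^{-1}(S\bfw_K)$ whenever $K\le n-\ell$. Take $X_0\sim\pi$ independent of $(K,\bfw')$ and put $X_j=H(X_{j-1},Z_j)$. Since $Z_j$ is independent of $X_{j-1}$, \eqref{eq:liouville} shows that every $X_j$ has law $\pi$.

Let $G$ be the event that $K\le n-\ell$ and no coordinate of $S\bfw_K$ lies in an extreme interval. By \eqref{eq:strata}, $\PP(G^c)\le(\ell+2q)/(n+1)$. Define
\[
e_j=\E\big[\|\theta_{K+j}-X_j\|\,\one_G\big],\qquad0\le j\le\ell .
\]
The index of $Y=\theta_{(K+\ell)\bmod(n+1)}$ is uniform on $\{0,\ldots,n\}$, so $|\hat\mu_n-\E f(Y)|\le2\|f\|_\infty/(n+1)$. Also $\pi(f)=\E f(X_\ell)$. Splitting $\E|f(Y)-f(X_\ell)|$ over $G^c$ and $G$ gives
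\begin{equation}
\label{eq:decomp}
|\hat\mu_n-\pi(f)|\le2\|f\|_\infty\frac{1+\ell+2q}{n+1}+e_\ell\le\frac{8q\|f\|_\infty}{n}+e_\ell .
\end{equation}
To bound $e_\ell$, we estimate the two errors made in one step.

\begin{lemma}[Taylor remainder]
\label{lem:taylor}
If $X\sim\pi$ and $Z\sim\N(0,I_d)$ are independent, then
\[
\E\|H(X,Z)-T(X)-\tau Z\|\le\tfrac13Lh\tau\sqrt d .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $x$ solve \eqref{eq:newton} from $(X,Z)$. By \eqref{eq:liouville} the velocity is standard Gaussian at all times, so $\E\|x(t)-X\|\le t\sqrt d$. By Taylor's formula, the left side of the claim equals
\[
\E\Big\|\int_0^\tau(\tau-t)\big[\nabla U(X)-\nabla U(x(t))\big]\rd t\Big\|
\le L\sqrt d\int_0^\tau(\tau-t)\,t\,\rd t=\frac{L\tau^3\sqrt d}{6},
\]
and $\tau^2=2h$.
\end{proof}

\begin{lemma}[Cost of redrawing the trailing bits]
\label{lem:bits}
For $1\le j\le\ell$, we have $\E\big[\|\xi_{K+j}-Z_j\|\,\one_G\big]\le d/\ell$.
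\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Let $u$ and $u'$ be corresponding coordinates of $S\bfw_K$ and $S\bfw'$. For $y\in(0,1)$, let $g(y)$ be the probability that $G$ occurs and $\min(u,u')\le y<\max(u,u')$. We bound $g$ in two ways.

First, $u$ and $u'$ lie in the same one of $2^r$ equally likely arcs, namely the shifted dyadic intervals of length $2^{-r}$. If $y$ separates them, this arc contains $y$ or $0$. Hence $g(y)\le2^{1-r}$.

Second, $u$ avoids the extreme intervals on $G$, so \eqref{eq:strata} gives $\PP(G,\,u\le y)\le y$ and $\PP(G,\,u>y)\le1-y$. The same bounds hold for the uniform variable $u'$. Hence $g(y)\le2\min(y,1-y)$, and so $g(\Phi(t))\le2\Phi(-|t|)\le e^{-t^2/2}$.

By Fubini's theorem and the geometric mean of the two bounds,
\[
\E\big[|\Phi^{-1}(u)-\Phi^{-1}(u')|\,\one_G\big]=\int_\R g(\Phi(t))\,\rd t
\le2^{(1-r)/2}\int_\R e^{-t^2/4}\,\rd t\le\sqrt{32\cdot2^{-r}}\le\frac1\ell .
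\]
Summing over the $d$ coordinates of block $j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}\textup{(i)}]
On $G$ we have
\[
\theta_{K+j}-X_j=\big[T(\theta_{K+j-1})-T(X_{j-1})\big]+\tau\big[\xi_{K+j}-Z_j\big]-\big[X_j-T(X_{j-1})-\tau Z_j\big].
\]
Applying \eqref{eq:contraction}, Lemma~\ref{lem:bits} and Lemma~\ref{lem:taylor} to the three brackets yields
\[
e_j\le\rho\,e_{j-1}+\frac{\tau d}{\ell}+\frac13Lh\tau\sqrt d .
\]
The sum $\sum_{j=0}^{\ell-1}\rho^j$ is at most $\ell$ and at most $1/(hM)$. Therefore
\[
e_\ell\le\rho^\ell e_0+\tau d+\frac{L}{3M}\tau\sqrt d\le\Big(e_0+\frac{4\sqrt2}{3}\frac LMd\Big)h^{1/2}.
\]
Since $e_0\le\E\|\theta_K\|+\E\|X_0\|$ and $\frac43<\frac32$, this is at most $\bar C_2h^{1/2}$. Substituting into \eqref{eq:decomp} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}(ii)}

\begin{proof}
An empty cell forces $D_n^*\ge2^{-q}2^{-qr}$, because the indicator of a cell is a signed sum of $2^q$ indicators of boxes $[\mathbf0,\mathbf a)$. If $r>m$, some cell is empty and $q2^{qr}m^2/n>1$, so both claims hold. Assume from now on that $r\le m$.

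Let $\alpha\in\GF(2^m)$ be a root of the primitive polynomial. The cell of $(v_k,\ldots,v_{k+q-1})$ is given by the bits $b_{sk+si+j}$ with $0\le i<q$ and $0\le j<r$. By the recurrence, each of them is a linear form in the state $(b_{sk},\ldots,b_{sk+m-1})$. Its coefficients are the coordinates of $\alpha^{si+j}$ in the basis $1,\alpha,\ldots,\alpha^{m-1}$. The points $\bfw_0,\ldots,\bfw_n$ correspond to all $2^m$ states, and a surjective linear map has fibres of equal size. So if $\chi=1$, the map from states to cells is not surjective. Then some cell is empty, which proves the first claim. Also the $qr$ forms are dependent, that is,
\[
Q(\alpha,\alpha^s)=0\quad\text{for some nonzero}\quad Q(x,y)=\sum_{i<q}\sum_{j<r}c_{ij}\,x^jy^i,\qquad c_{ij}\in\GF(2).
\]

There are fewer than $2^{qr}$ such $Q$. Fix one, and let $\varphi$ be Euler's function.
\begin{itemize}
\item For fixed $\alpha$, the polynomial $Q(\alpha,y)$ is nonzero, since $r\le m$, and has degree less than $q$. So it vanishes at $\alpha^s$ for fewer than $q$ of the $\varphi(n)$ offsets.
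\item For fixed $s\in[r,m]$, the polynomial $Q(x,x^s)$ is nonzero and has degree less than $mq$. So it is divisible by fewer than $q$ of the $\varphi(n)/m$ primitive polynomials.
\end{itemize}
Either average of $\chi$ is thus at most $2^{qr}qm/\varphi(n)$. Finally, $n$ has fewer than $m$ distinct prime factors, so $\varphi(n)/n\ge\prod_{i=2}^{m}(1-1/i)=1/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}(iii)}

\begin{proof}
By \eqref{eq:strata}, the first coordinates of $\bfu_1,\ldots,\bfu_n$ miss only one of the $2^m$ intervals, so some $\bfu_k$ has its first coordinate in an extreme interval. For this $k$, \eqref{eq:lmc} and \eqref{eq:contraction} give
\[
\tau\,\Phi^{-1}(1-2^{-m})\le\tau\|\xi_k\|=\|\theta_k-T(\theta_{k-1})\|\le2C_2+h\|\nabla U(0)\| .
\]
The left side tends to infinity with $m$. Beyond a threshold depending only on $h$, $\|\nabla U(0)\|$ and $\|f\|_\infty$, we therefore have $C_2h^{1/2}\ge2\|f\|_\infty\ge|\hat\mu_n-\pi(f)|$.
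\end{proof}

\end{document}
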